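\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\vn}[1]{\lVert #1\rVert_{\mathrm v}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Two Calls on Average:\\ The Optimal Cost of Validating Open-Ended Plurality Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many calls does it take to learn how the accuracy of repeated LLM inference depends on the number of votes? Two calls on every validation example confine the binary vote-accuracy curve to intervals that generally do not shrink to points. We determine what any call budget achieves when it is allocated sequentially, for plurality voting over an unrestricted set of answers. Each example has a settling time $H$, after which further votes rarely change whether the outcome is correct. With $N$ labeled examples and $B$ calls, the whole curve up to a budget $K\le\infty$ can be estimated with uniform error of order
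\[
N^{-1/2}+B^{-1/2}\,\E\sqrt{\min\{H,K,B\}}.
\]
This rate is minimax for every distribution of settling times, up to universal constants. One procedure without tuning parameters attains it and gives a confidence band that is valid for every population. We also obtain the exact order for every margin distribution and every number of answers, and show that open-ended tasks can be strictly harder than multiple-choice tasks with the same margins.
\end{abstract}

\section{Introduction}

Self-consistency draws several responses to a question and returns the most frequent answer \citep{Wang2023}. More votes do not always help: accuracy can rise, fall, or change direction as the budget grows \citep{Chen2024,Liu2026b}. The vote-accuracy curve therefore has to be measured for each model and task, and the measurement itself consumes calls. This raises a statistical question: how many calls does it take to learn the curve, and must that number grow with the budgets under consideration?

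\citet{Liu2026a} proposed separating the cost of validation from the cost of deployment by making two calls per labeled example. For binary decisions, two calls identify two moments of the latent success probability, and these give sharp bounds at every budget. Two limitations remain. The intervals generally keep a positive width however many examples are used, and for infinitely many votes that width can be arbitrarily close to one. The upper bounds also fail for plurality voting among many answers, which is the usual form of self-consistency.

We remove both limitations by letting the observed answers decide where the next call goes. The difficulty is that a few close contests can be very expensive. If an example needs $H$ calls before its vote settles, following every vote that far costs $\E H$ calls per example. This mean is already infinite for binary tasks whose success probabilities have a positive density at $1/2$. Many answers bring a second difficulty. The correct answer may trail a large crowd of less likely answers for a long time and still win, and a more likely wrong answer may stay hidden in the same crowd.

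Our main result is that the price of validation is $(\E\sqrt H)^2$ calls per effective example, with $H$ truncated at the available budgets. We give a procedure that reaches this price uniformly over the whole curve, and we prove that no adaptive procedure improves on it for any distribution of $H$. No logarithm is lost in the number of budgets or the number of answers. The procedure also measures its own error: the number of runs it completes determines a confidence band that needs no margin assumption. The same calls evaluate any given early-stopping version of self-consistency.

In particular, two calls per example \emph{on average} recover every finite-vote accuracy and the infinite-vote limit at rate $N^{-1/2}$, exactly when $\E\sqrt H$ is finite. An allocation fixed in advance needs $\E H$ to be finite.

\section{Related work}

Estimation of voting accuracy has mostly been studied with equally many calls per example. Building on work of Zhang and Amini, \citet{Lin2026} find the minimax rate for the binary infinite-vote accuracy under a power-law margin condition, together with adaptive confidence intervals. They extend the rate to a fixed list of answers, with constants that depend on its length. For a fixed list of questions, \citet{Sarkar2026} determine the minimax cost of confidence bands over finitely many budgets, up to logarithmic factors. \citet{Gui2026} bound plurality accuracy from incomplete logs. Adaptive self-consistency \citep{Aggarwal2023} stops early to reduce the cost of deployment, whereas our target is the cost of evaluation.

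The closest sequential results concern one threshold of one scalar mean. \citet{Lee2021} optimally estimate the fraction of coins with bias above $1/2$ when a known gap surrounds the threshold. They also track the dependence on that fraction, which we do not. \citet{Giles2019} combine multilevel Monte Carlo with the adaptive inner sampling of \citet{Broadie2011}, and reach error $\epsilon$ at cost $O(\epsilon^{-2}\log^2\epsilon)$ when the margin has a bounded density; see also \citet{HajiAli2022}. Our design takes from this work the idea of refining mainly the close cases, and it uses the randomized telescoping of \citet{Rhee2015}. What is new is the treatment of unrestricted answer sets, the whole curve and every difficulty distribution by one procedure, with a valid band and matching lower bounds.

Several proof ingredients are classical. The optimality of selecting the empirical leader goes back to \citet{Bahadur1952} and \citet{Eaton1967}; we use it to bound the variation of plurality curves. Dimension-free control of the largest count comes from self-bounding functions \citep{BLM2013}. Reverse submartingales for convex functions of empirical measures are developed by \citet{Manole2023}. Choosing a competitor on one half of a sample and testing it on the other is used for argmin inference by \citet{Kim2025}.

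\section{Repeated calls and settling times}
\label{sec:model}

An example is a pair $\xi=(p,y)$, where $p$ is a probability distribution on a countably infinite set of answers and $y$ is the correct answer. Calls on $\xi$ are independent draws from $p$. A population $\pi$ is a law on examples. It \emph{has at most $m$ answers}, $2\le m\le\infty$, if $\{y\}\cup\operatorname{supp}p$ almost surely has at most $m$ elements. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

Let $n_a(t)$ count answer $a$ among the first $t$ calls. For a set $S$ of answers, write $n_S(t)=\max_{a\in S}n_a(t)$. With ties broken uniformly, the score of a $k$-call vote and its means are
\[
Y_k=\frac{\1\{y\in\arg\max_a n_a(k)\}}{|\arg\max_a n_a(k)|},
\qquad W_k(\xi)=\E[Y_k\mid\xi],
\qquad V_k=\E_\pi W_k(\xi).
\]
Our index $k$ is the number of calls, so $V_1$ is single-call accuracy.

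A validation procedure receives $N\ge1$ independent examples and sees their correct answers. It makes at most $B\ge4$ calls in total. Each call may go to any example, chosen from all earlier responses and independent randomness. The largest budget of interest is $K\in\{1,2,\dots,\infty\}$.

Put $p^*=\max_a p_a$, and let $a^*$ be a most likely answer, with $a^*=y$ whenever $p_y=p^*$. Define the \emph{margin} and the set of \emph{competitors} by
\[
\Delta=\Bigl|\sqrt{p_y}-\max_{a\ne y}\sqrt{p_a}\Bigr|,
\qquad
\cC=\bigl\{a\ne a^*:2\sqrt{p_a}\le\sqrt{p^*}+\sqrt{p_y}\bigr\}.
\]
If $y=a^*$, every other answer is a competitor. Otherwise $\cC$ contains $y$ and omits the answers well above $y$, since a contest among those does not affect correctness. The \emph{settling time} is
\begin{equation}
H=\inf\{t\in\mathbb N:\gamma(t)\ge1\},
\qquad
\gamma(t)=\sqrt{tp^*}-\sqrt{\E[n_{\cC}(t)\mid\xi]}.
\label{eq:H}
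\end{equation}
Square roots of counts fluctuate by a constant. Thus $H$ is the first time at which the expected lead over the best competitor exceeds the noise. For a binary example with success probability $q$, we have $H=\lceil\Delta^{-2}\rceil$, which is of order $(2q-1)^{-2}$. For general examples, set
\[
h_m(\delta)=\delta^{-2}\log\bigl(e\,(m\wedge\delta^{-2})\bigr),\qquad h_m(0)=\infty .
\]
This function decreases continuously and strictly to $h_m(1)=1$.

\begin{proposition}
\label{prop:basic}
For every example with at most $m$ answers:
\begin{enumerate}
\item[(i)] $\sum_{k\ge1}|W_{k+1}-W_k|\le2$. In particular, $W_\infty$ and $V_\infty$ exist as limits.
\item[(ii)] $\PP\bigl(Y_k\ne\1\{y=a^*\}\text{ for some }k\ge t\bigr)\le C(1\wedge H/t)^4$.
\item[(iii)] $\Delta^{-2}\le H\le C\Delta^{-2}\log(e/p^*)\le Ch_m(\Delta)$.
\end{enumerate}
\end{proposition}

Appendices~\ref{app:variation} and~\ref{app:concentration} contain the proof.

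\section{Optimal validation of the vote-accuracy curve}
\label{sec:main}

For a random variable $X$ with values in $[1,\infty]$, define
\begin{equation}
\varepsilon(X)=\frac1{\sqrt N}+\frac{\E\sqrt{X\wedge K\wedge B}}{\sqrt B}.
\label{eq:rate}
\end{equation}

\subsection{A sequential design}
\label{sec:design}

Let $T=2^J$ be the smaller of the least power of two that is at least $K$ and the greatest power of two that is at most $B/4$. A \emph{run} on one example has stages $j=0,\dots,J$. Stage $j$ brings the number of calls in the run to $2^j$.

After $t=2^j\ge2$ calls, let $\hat a$ be a most frequent answer among the first $t/2$ calls, chosen using those calls only. Let $n'_a$ count the answers in the second half. The evidence that the vote has settled is
\[
G_t=\Bigl(\sqrt{n_y(t)}-\max_{a\ne y}\sqrt{n_a(t)}\Bigr)_+
+\Bigl(\sqrt{n'_{\hat a}}-\sqrt{n'_y}\Bigr)_+,
\qquad G_1=0 .
\]
The first term detects a win and the second a loss. The loss is tested on fresh calls, because trailing the luckiest of many answers is not evidence of losing. Put
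\[
R_0=1,\qquad R_{j+1}=\max\{R_j,\;2^{j/2}(1+G_{2^j}^2)\}.
\]
Draw one uniform $U\in(0,1)$ for the run, and perform stage $j$ exactly when $I_j=\1\{UR_j\le1\}$ equals one. For $T\ge2$, every run starts with two calls, and long runs are rare.

For $k\le2^j$, let $\bar Y_{j,k}$ be the average plurality score over all $k$-subsets of the first $2^j$ calls. The run outputs the curve
\begin{equation}
Z(k)=\sum_{j=0}^JI_jR_j\,d_j(k),
\qquad d_0(k)=Y_1,
\qquad d_j(k)=\1\{k>2^{j-1}\}\bigl(\bar Y_{j,k\wedge2^j}-Y_{2^{j-1}}\bigr).
\label{eq:Z}
\end{equation}

The procedure repeatedly picks one of the $N$ examples uniformly at random and performs a run with fresh calls. When the budget ends, it discards any unfinished run. Let $\hat n\ge4$ be the number of completed runs, and let $\hat V_k$ be the average of their outputs.

\subsection{Uniform estimation and a confidence band}

\begin{theorem}
\label{thm:upper}
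There are universal constants $C,C'$ such that the following hold for every population and all $N,B,K$.
\begin{enumerate}
\item[(a)] $\E\sup_{k\le K}|\hat V_k-V_k|\le C\varepsilon(H)$.
\item[(b)] For $0<\alpha<1$, put $\hat w=C\alpha^{-2}\bigl(N^{-1/2}+\sqrt B/\hat n\bigr)$. Then
\[
\PP\Bigl(\sup_{k\le K}|\hat V_k-V_k|\le\hat w\Bigr)\ge1-\alpha,
\qquad \E\hat w\le C'\alpha^{-2}\varepsilon(H).
\]
\item[(c)] Let $\sigma$ be any finite stopping rule for the calls, with $1\le\sigma\le K$. Replace $d_j$, $j\ge1$, in \eqref{eq:Z} by $Y_{\sigma\wedge2^j}-Y_{\sigma\wedge2^{j-1}}$. The same runs then estimate its accuracy $\E Y_\sigma$ with the error bound in (a) and the interval half-width in (b).
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:run} and~\ref{app:upper}.

\paragraph{Proof idea: the cost of a run controls its variance.}
An unsettled run reaches $t$ calls with probability about $t^{-1/2}$. That stage adds about $\sqrt t$ to the expected cost and at most about $\sqrt t$ to the variance. Both contributions decay geometrically after settling. The mean cost $\bar c$ of a run is therefore at most of order $\E\sqrt{H\wedge T}$, and its variance is at most of order $\bar c$. About $B/\bar c$ runs fit in the budget, so the error is at most of order $\bar c/\sqrt B\approx\sqrt B/\hat n$, which is observable. Bounded variation turns this estimate into a uniform one without a union bound over budgets.

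\subsection{Matching lower bounds}

We consider two kinds of difficulty class. For $X$ with values in $[1,\infty]$, let $\cP_m(X)$ contain the populations with at most $m$ answers such that $\PP(H>t)\le\PP(X>t)$ for all $t$. For $D$ with values in $[0,1]$, let $\cQ_m(D)$ contain those with at most $m$ answers such that $\PP(\Delta\le u)\le\PP(D\le u)$ for all $u$. Taking the infimum over all validation procedures, put
\[
\Risk(\cP)=\inf_{\tilde V}\,\sup_{\pi\in\cP}\,\E\sup_{k\le K}|\tilde V_k-V_k| .
\]

\begin{theorem}
\label{thm:lower}
There are universal constants $c,C$ such that, for all $N,B,K$, all $2\le m\le\infty$ and all laws of $X$ and $D$,
\begin{align}
c\,\varepsilon(X)&\le\Risk(\cP_m(X))\le C\varepsilon(X),\label{eq:riskH}\\
c\,\varepsilon(h_m(D))&\le\Risk(\cQ_m(D))\le C\varepsilon(h_m(D)).\label{eq:riskD}
\end{align}
The procedure of Section~\ref{sec:design} attains all these upper bounds. The lower bounds already hold for estimating $V_K$ alone, and for the largest expected length of an interval that covers $V_K$ with probability at least $3/4$ on the class.

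If the numbers of calls are assigned before any response is seen, then the worst-case expected error for $V_K$ on $\cP_m(X)$ is at least
\begin{equation}
c\,\sqrt{\E\bigl[X\wedge K\wedge\sqrt B\,\bigr]\big/B}.
\label{eq:fixed}
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:pairs} and~\ref{app:lower}.

\paragraph{Proof idea: make every call equally uninformative.}
For each difficulty $r$ we construct winning and losing examples whose type is revealed at rate $O(1/r)$ per call, whatever stopping rule is used. We then change the proportion of winners at difficulty $r$ by about $\sqrt{r/B}$. Every call carries $O(1/B)$ information about this change, wherever it is spent, while the changes in accuracy add up across difficulties. With many answers, the losing example hides one strong wrong answer among decoys. Locating it costs the logarithm in $h_m$.

\section{Two calls on average}
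\label{sec:two}

We now spend the same total as the two-call design of \citet{Liu2026a}.

\begin{corollary}
\label{cor:two}
Let $B=2N$ and $K=\infty$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] For every population with $\Delta>0$ almost surely, the expected uniform error and the expected width of the band tend to zero.
\item[(ii)] $\Risk(\cP_m(X))=O(N^{-1/2})$ if and only if $\E\sqrt X<\infty$. Allocations fixed in advance can reach this rate only if $\E X<\infty$.
\item[(iii)] Fix $\beta>0$ and $L\ge1$. Under the margin condition $\PP(\Delta\le u)\le Lu^\beta$ for all $u$, the minimax risk has the order shown in the first two rows of Table~\ref{tab:rates}.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} gives the calculation.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Design and task & $\beta<1$ & $\beta=1$ & $\beta>1$\\
\midrule
Sequential, fixed $m$ & $B^{-\beta/2}$ & $B^{-1/2}\log B$ & $B^{-1/2}$\\
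Sequential, $m=\infty$ & $(B/\log B)^{-\beta/2}$ & $B^{-1/2}\log^{3/2}B$ & $B^{-1/2}$\\
Best equal allocation, $m=2$ & $B^{-\beta/(2+2\beta)}$ & $B^{-1/4}$ & $B^{-\beta/(2+2\beta)}$\\
\bottomrule
\end{tabular}
\caption{Minimax error with $B$ calls. Constants depend on $\beta$ and $L$, and in the first row on $m$. The first two rows concern the whole curve. The last row concerns $V_\infty$, omits logarithms, and follows from \citet[Theorem~3.1]{Lin2026} by optimizing the number of examples. The middle entry of the first row matches the cost of \citet{Giles2019} for one scalar threshold.}
\label{tab:rates}
\end{table}

Sequential allocation improves on equal allocation by a power of $B$ for every $\beta$. Open-ended answers are strictly harder than a fixed list when $\beta\le1$, and cost only a constant factor when $\beta>1$.

The band also supports budget comparisons. On its coverage event, every gain $V_k-V_l$ is within $2\hat w$ of $\hat V_k-\hat V_l$, including gains selected after seeing the data. For any price $\lambda\ge0$ per call, a finite budget that maximizes $\hat V_k-\lambda k$ is within $2\hat w$ of the best value of $V_k-\lambda k$.

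\section{Conclusion}

The number of calls needed to learn a plurality-vote curve is governed by the mean square root of the settling time. When that mean is finite, a constant number of calls per example suffices for all deployment budgets and any number of possible answers. When it is infinite, the same procedure remains minimax, and its confidence band widens accordingly.

The results assume black-box access and conditionally independent calls. The universal constants have not been optimized, and we have not tested the design on LLM responses. A tightly calibrated band would be needed for benchmarks of ordinary size.

\appendix
\section{Proofs of main results}

\subsection{Bounded variation and a maximal inequality}
\label{app:variation}

\begin{lemma}
\label{lem:bv}
Draw answers independently from a distribution, or without replacement from a finite urn. The probability that a given answer wins the plurality vote on the first $k$ draws has total variation at most $2$ as a function of $k\ge1$.
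\end{lemma}

\begin{proof}
First suppose that there are finitely many answers, indexed so that their probabilities or urn counts satisfy $u_1\ge u_2\ge\cdots$. Let $F_k(r)$ be the probability that the winner has index at most $r$.

Hide the indices by a uniform permutation, so that the answer named $a$ has index $\varsigma(a)$. Consider the problem of choosing, from $k$ draws, a name with index at most $r$. The likelihood of $\varsigma$ is proportional to $\prod_a\phi(u_{\varsigma(a)},n_a)$. Here $\phi(u,n)=u^n$ with replacement, and $\phi(u,n)=u(u-1)\cdots(u-n+1)$ without. In both cases
\[
\phi(u,n)\phi(u',n')\ge\phi(u,n')\phi(u',n)\qquad(u\ge u',\ n\ge n').
\]
Suppose $n_a\ge n_b$. Exchanging $a$ and $b$ maps $\{\varsigma(b)\le r<\varsigma(a)\}$ bijectively onto $\{\varsigma(a)\le r<\varsigma(b)\}$ and does not decrease the likelihood. So $a$ has at least the posterior success probability of $b$.

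Plurality is therefore a Bayes rule, with success probability $F_k(r)$. An extra draw cannot lower the optimal success probability, so $F_k(r)$ is nondecreasing in $k$. The winning probability of answer $r$ is $F_k(r)-F_k(r-1)$, a difference of two monotone sequences in $[0,1]$.

For infinite support, approximate the distribution in total variation by finitely supported ones. The winning probabilities converge for each $k$, so the bound persists.
\end{proof}

This proves Proposition~\ref{prop:basic}(i). For a sequence $f(1),f(2),\dots$, set $f(0)=0$ and define the norm
\[
\vn f^2=\sup_{0\le k_0<\dots<k_r}\ \sum_{i=1}^r\bigl(f(k_i)-f(k_{i-1})\bigr)^2 .
\]
It satisfies
\begin{equation}
\|f\|_\infty^2\le\vn f^2\le2\|f\|_\infty\sum_{k\ge1}|f(k)-f(k-1)| .
\label{eq:interp}
\end{equation}

\begin{lemma}
\label{lem:max}
For independent identically distributed random sequences $f_i$,
\[
\E\max_{r\le n}\Bigl\|\sum_{i\le r}(f_i-\E f_i)\Bigr\|_\infty^2\le Cn\,\E\vn{f_1}^2 .
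\]
\end{lemma}

\begin{proof}
By Doob's inequality and symmetrization, it suffices to bound $\E\|\sum_{i\le n}\epsilon_if_i\|_\infty^2$ for independent fair signs $\epsilon_i$. Condition on the $f_i$ and put $v^2=\sum_i\vn{f_i}^2$. The signed sum vanishes at $k=0$ and has sub-Gaussian increments for the pseudometric $\bigl(\sum_i(f_i(k)-f_i(l))^2\bigr)^{1/2}$, whose diameter is at most $v$.

If $k_0<\dots<k_r$ are $u$-separated, then $ru^2\le v^2$. The covering number at radius $u$ is thus at most $1+v^2/u^2$. Dudley's inequality in its tail form \citep[Theorem~8.1.6]{Vershynin2018} bounds the $L^2$ norm of the supremum by
\[
Cv+C\int_0^v\sqrt{\log(1+v^2/u^2)}\,du\le C'v . \qedhere
\]
\end{proof}

\subsection{Concentration and proof of Proposition~\ref{prop:basic}}
\label{app:concentration}

Fix an example. We use the following result \citep[Theorem~6.12]{BLM2013}. Let $F\ge0$ be a function of independent variables. Suppose there are functions $F_i$, not depending on the $i$th variable, with $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$. Then, with $v=\E F$ and $u>0$,
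\[
\PP(F\ge v+u)\le e^{-u^2/(2v+2u/3)},\qquad \PP(F\le v-u)\le e^{-u^2/(2v)} .
\]
This applies to $F=n_S(t)$, with $F_i$ obtained by deleting call $i$: only calls that equal one fixed maximizing answer can lower the maximum. It also applies to any binomial count. Substituting $u=2x\sqrt v\pm x^2$, with $x\le\sqrt v$ for the lower tail, gives
\begin{equation}
\PP\bigl(|\sqrt F-\sqrt{\E F}|\ge x\bigr)\le2e^{-x^2/2}.
\label{eq:conc}
\end{equation}

Let $S=\cC$ if $y=a^*$, and $S=\{y\}$ otherwise. Put $b=\1\{y=a^*\}$ and define
\[
\Lambda(t)=\bigl(\sqrt{tp^*}-\sqrt{\E n_S(t)}\bigr)_+,\quad
H_0=\inf\{t:\Lambda(t)\ge1\},\quad
\cE_t=\{Y_k\ne b\text{ for some }k\ge t\}.
\]
We have $S\subseteq\cC$ and $\max_{a\in S}\sqrt{p_a}=\sqrt{p^*}-\Delta$. Hence $\gamma(t)\le\Lambda(t)\le\sqrt t\,\Delta$, with equality on the right if $y\ne a^*$. It follows that
\begin{equation}
\Delta^{-2}\le H_0\le H.
\label{eq:order}
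\end{equation}

\begin{lemma}
\label{lem:settle}
The functions $\gamma(t)/\sqrt t$ and $\Lambda(t)/\sqrt t$ are nondecreasing. Moreover,
\begin{equation}
(1+\Lambda(t))^{-2}\le1\wedge\frac{H_0}t,
\qquad
\PP(\cE_t)\le C(1+\Lambda(t))^{-8},
\label{eq:settle}
\end{equation}
and, when $t$ is a power of two,
\begin{equation}
(\E G_t^4)^{1/4}\le C(1+\Lambda(t)),
\qquad
\E\frac1{1+G_t^2}\le C\Bigl(1\wedge\frac Ht\Bigr).
\label{eq:G}
\end{equation}
\end{lemma}

\begin{proof}
Consider the decreasing filtration generated at time $k$ by the count vectors at times $k,k+1,\dots$. By exchangeability, each $n_a(k)/k$ is a reverse martingale. Thus $n_S(k)/k$ and $n_{\cC}(k)/k$ are reverse submartingales, and their means are nonincreasing. This proves the monotonicity. It gives $\Lambda(t)\ge\sqrt{t/H_0}$ for $t\ge H_0$, and hence the first part of \eqref{eq:settle}. Likewise $\gamma(t)\ge\sqrt{t/H}$ for $t\ge H$.

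On $\cE_t$, some $k\ge t$ has $n_{a^*}(k)\le n_S(k)$. For that $k$, one of
\[
A_k=\Bigl(\sqrt{tp^*}-\sqrt{t\,n_{a^*}(k)/k}\Bigr)_+,
\qquad
A'_k=\Bigl(\sqrt{t\,n_S(k)/k}-\sqrt{\E n_S(t)}\Bigr)_+
\]
is at least $\Lambda(t)/2$. For $z\ge0$, the function $x\mapsto(z-\sqrt x)_+^8$ is convex, and $x\mapsto(\sqrt x-z)_+^8$ is convex and nondecreasing. So $A_k^8$ and $(A_k')^8$ are reverse submartingales. Their means at $k=t$ are bounded, by \eqref{eq:conc}. Doob's maximal inequality gives the second part of \eqref{eq:settle}.

Both claims in \eqref{eq:G} are trivial for $t=1$, so let $t\ge2$. Apply \eqref{eq:conc}, conditionally on $\hat a$ for the second term of $G_t$. The two terms differ from
\[
g_1=\Bigl(\sqrt{tp_y}-\sqrt{\E\max_{a\ne y}n_a(t)}\Bigr)_+,
\qquad
g_2=\sqrt{t/2}\,\bigl(\sqrt{p_{\hat a}}-\sqrt{p_y}\bigr)_+
\]
by variables with tails at most $Ce^{-cx^2}$. If $y=a^*$, then $g_1=\Lambda(t)$ and $g_2=0$. Otherwise $g_1=0$ and $g_2\le\Lambda(t)$. This proves the moment bound.

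For the last claim we may assume $t\ge2H$. If $y=a^*$, then $g_1=\gamma(t)\ge\sqrt{t/H}$. Otherwise \eqref{eq:conc} gives
\[
\PP(\hat a\in\cC)\le\PP\bigl(n_{a^*}(t/2)\le n_{\cC}(t/2)\bigr)\le4e^{-\gamma(t/2)^2/8}\le4e^{-t/(16H)} .
\]
When $\hat a\notin\cC$, we have $\sqrt{p_{\hat a}}-\sqrt{p_y}\ge\Delta/2$, so $g_2\ge\sqrt{t/(8H)}$ by \eqref{eq:order}. In both cases $\PP(G_t\le\frac16\sqrt{t/H})\le Ce^{-ct/H}$, which proves the claim.
\end{proof}

Proposition~\ref{prop:basic}(ii) follows from \eqref{eq:order} and \eqref{eq:settle}. The lower bound in (iii) is \eqref{eq:order}.

For the upper bound in (iii), let $\theta=(\sqrt{p^*}-\Delta/2)^2\ge p^*/4$. Every competitor has mass at most $\theta$. Partition $\cC$ into finitely many groups of mass at most $\theta$, and merge groups while this constraint allows. At most one group then has mass at most $\theta/2$, so there are at most $1+8/p^*$ groups. The largest total count of a group dominates $n_{\cC}(t)$. By \eqref{eq:conc} and a union bound,
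\[
\sqrt{\E n_{\cC}(t)}\le\sqrt{t\theta}+C\sqrt{\log(e/p^*)},
\qquad\text{so}\qquad
\gamma(t)\ge\tfrac12\sqrt t\,\Delta-C\sqrt{\log(e/p^*)}.
\]
This bounds $H$. Finally, $p^*\ge\max\{1/m,\Delta^2\}$. \qed

\subsection{Cost and variance of one run}
\label{app:run}

Let $\tau\le T$ be the number of calls in a run on $\xi$, and put $\ell(\xi)=\E[\tau\mid\xi]$. We regard the scalar output in Theorem~\ref{thm:upper}(c) as a constant sequence $Z^\sigma$.

\begin{lemma}
\label{lem:run}
Conditionally on any example, $\E Z(k)=W_{k\wedge T}$ and $\E Z^\sigma=\E Y_{\sigma\wedge T}$. Moreover,
\[
\ell(\xi)\le C\sqrt{H\wedge T},
\qquad
\E\vn Z^2+\E\vn{Z^\sigma}^2\le C\ell(\xi),
\qquad
\PP(\cE_T)\le\frac{C\ell(\xi)}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Generate an infinite sequence of responses, of which the run reads a prefix. Given that sequence, $I_j$ has mean $1/R_j$. The identities follow by telescoping, since $\E\bar Y_{j,k}=W_k$.

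Below, $t=2^{j-1}$, and sums over $t$ range over the powers of two less than $T$. By \eqref{eq:G},
\[
\ell(\xi)=1+\sum_t t\,\E R_j^{-1}
\le1+C\sum_t\sqrt t\,(1\wedge H/t)\le C\sqrt{H\wedge T}.
\]
Bound the maximum defining $R_j$ by a sum. Since $\Lambda$ is nondecreasing, \eqref{eq:G} gives
\begin{equation}
(\E R_j^2)^{1/2}\le C\sqrt t\,(1+\Lambda(t))^2 .
\label{eq:R}
\end{equation}
We next show that
\begin{equation}
\ell(\xi)\ge c\sqrt{H_0\wedge T}.
\label{eq:costlower}
\end{equation}
This is trivial if $H_0\wedge T=1$. Otherwise take the largest power of two $t<H_0\wedge T$. Then $\Lambda(t)<1$, so Jensen's inequality and \eqref{eq:R} give $\ell(\xi)\ge t/\E R_j\ge c\sqrt t$, as required.

For $j\ge1$, the subset average $\bar Y_{j,k}$ is a winning probability for sampling without replacement. By Lemma~\ref{lem:bv}, $d_j$ has total variation at most $3$. So $\vn{d_j}^2\le6\|d_j\|_\infty$ by \eqref{eq:interp}. The subset average is also the conditional mean of $Y_k$ given the counts at time $2t$. Comparing each term of $d_j$ with $b$ gives
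\[
\|d_j\|_\infty\le\1_{\cE_t}+\PP(\cE_t\mid\text{counts at time }2t).
\]
The right side has $L^2$ norm at most $2\PP(\cE_t)^{1/2}$. By Cauchy--Schwarz, \eqref{eq:settle} and \eqref{eq:R},
\[
\E\vn{I_jR_jd_j}^2=\E\bigl[R_j\vn{d_j}^2\bigr]
\le\frac{C\sqrt t}{(1+\Lambda(t))^2}\le C\sqrt t\,(1\wedge H_0/t).
\]
Minkowski's inequality now gives
\[
(\E\vn Z^2)^{1/2}\le1+C\sum_t t^{1/4}(1\wedge H_0/t)^{1/2}\le C(H_0\wedge T)^{1/4}.
\]
The same argument applies to $Z^\sigma$, because $|Y_{\sigma\wedge2t}-Y_{\sigma\wedge t}|\le\1_{\cE_t}$. Also, \eqref{eq:settle} gives $\PP(\cE_T)\le C\sqrt{(H_0\wedge T)/T}$. Both remaining claims follow from \eqref{eq:costlower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Condition on the examples $\xi_1,\dots,\xi_N$, and put
\[
\bar W_k=\frac1N\sum_iW_k(\xi_i),\qquad
\bar c=\frac1N\sum_i\ell(\xi_i),\qquad n_0=B/\bar c .
\]
Extend the runs to an infinite independent sequence $(Z_i,\tau_i)$. Then $\tau_i\le B/4$, $\E\tau_i=\bar c$, and $\hat n=\max\{r:\tau_1+\dots+\tau_r\le B\}$. We claim that
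\begin{equation}
\PP(\hat n<xn_0)\le(2ex)^4\quad(x>0),
\qquad
\PP(\hat n>xn_0)\le1/x\quad(x\ge2).
\label{eq:tails}
\end{equation}
Let $F=(4/B)\sum_{i\le\lceil xn_0\rceil}\tau_i$, a sum of independent variables in $[0,1]$. For the first bound we may assume $xn_0>4$, so that $\E F\le8x$. The event implies $F>4$, and Chernoff's bound gives $\PP(F\ge4)\le(e\E F/4)^4$. The second event implies $F\le4\le\E F/2$. Since $\operatorname{Var}F\le\E F$ and $\E F\ge4x$, Chebyshev's inequality proves the second bound. The first bound also implies $\E[n_0/\hat n]\le C$.

Split according to the events $2^{l-1}n_0\le\hat n<2^ln_0$ for $l\in\mathbb Z$. Cauchy--Schwarz, Lemmas~\ref{lem:max} and~\ref{lem:run}, and \eqref{eq:tails} give
\[
\E\sup_k|\hat V_k-\bar W_{k\wedge T}|
\le C\sum_{l\in\mathbb Z}(1\wedge4^l)\,\frac{\sqrt{2^ln_0\bar c}}{2^ln_0}
\le\frac{C\bar c}{\sqrt B}.
\]
If $T\ge K$, truncation at $T$ has no effect. Otherwise $T>B/8$, and for $k\ge T$,
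\[
|\bar W_k-\bar W_T|\le\frac1N\sum_i\PP(\cE_T\mid\xi_i)\le\frac{C\bar c}{\sqrt B}.
\]
Hence, conditionally on the examples,
\begin{equation}
\E\sup_{k\le K}|\hat V_k-\bar W_k|\le C\bar c/\sqrt B=C\sqrt B/n_0 .
\label{eq:cond}
\end{equation}

Now average over the examples. Lemma~\ref{lem:bv} gives $\vn{W(\xi)}\le3$, so Lemma~\ref{lem:max} gives
\begin{equation}
\E\sup_k|\bar W_k-V_k|\le C/\sqrt N .
\label{eq:outer}
\end{equation}
These bounds include $k=\infty$ by taking limits. Since $T\le2(K\wedge B)$, Lemma~\ref{lem:run} gives $\E\bar c\le C\E\sqrt{H\wedge K\wedge B}$. This proves (a).

For (b), apply Markov's inequality to \eqref{eq:cond} and \eqref{eq:outer}, each at level $\alpha/3$. Apply also the second bound in \eqref{eq:tails} with $x=3/\alpha$. With probability at least $1-\alpha$,
\[
\sup_{k\le K}|\hat V_k-V_k|
\le\frac{3C}{\alpha}\Bigl(\frac1{\sqrt N}+\frac{\sqrt B}{n_0}\Bigr)
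\le\frac{9C}{\alpha^2}\Bigl(\frac1{\sqrt N}+\frac{\sqrt B}{\hat n}\Bigr).
\]
The bound on the expected width follows from $\E[\sqrt B/\hat n]\le C\E\bar c/\sqrt B$.

For (c), repeat the proof with $Z^\sigma$ and $\E[Y_\sigma\mid\xi]$. The truncation error is controlled by $|Y_\sigma-Y_{\sigma\wedge T}|\le\1_{\cE_T}$. \qed

\subsection{Examples that reveal their type slowly}
\label{app:pairs}

\begin{lemma}
\label{lem:pairs}
Fix a correct answer $y$, a number $2\le m\le\infty$ and an integer $r\ge1$. There are populations $\pi_r^+$ and $\pi_r^-$, with at most $m$ answers and correct answer $y$, that have the following properties.
\begin{enumerate}
\item[(i)] Every example has $H\le r$ and $h_m(\Delta)\le r$.
\item[(ii)] $V_k(\pi_r^+)-V_k(\pi_r^-)\ge1/2$ for $r\le k\le\infty$.
\item[(iii)] Draw a fair sign $\zeta$ and then one example from $\pi_r^\zeta$. Let $\mu_t$ be the conditional mean of $\zeta$ given the first $t$ calls. Then $\E\mu_\tau^2\le C\,\E\tau/r$ for every bounded stopping time $\tau\ge0$, which may use independent randomness.
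\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:basic}, there is a universal $C_1\ge1$ with the following property. If $h_m(\Delta)\le r/C_1$, then (i) holds, and $|W_k-\1\{y=a^*\}|\le1/4$ for $k\ge r$.

If $r\le C_1h_\infty(1/16)$, use one example that always returns $y$ and one that always returns a fixed wrong answer. Then $H=\Delta=1$ and $\mu_\tau^2\le\tau$, so all claims hold.

Otherwise choose $\delta<1/16$ with $h_m(\delta)=r/C_1$. It suffices to construct examples with $\Delta\ge\delta$, where $y=a^*$ exactly when $\zeta=+1$, such that
\begin{equation}
\E\mu_\tau^2\le C\,\E\tau/h_m(\delta).
\label{eq:goal}
\end{equation}
Let $p^\pm$ be the law of the next call given the past and $\zeta=\pm1$, and let $\bar p$ be its law given the past alone. On observing $z$, Bayes' rule changes the martingale $\mu_t$ by $(1-\mu_t^2)(p_z^+-p_z^-)/(2\bar p_z)$. Thus
\begin{equation}
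\E[(\mu_{t+1}-\mu_t)^2\mid\text{past}]\le\frac14\sum_z\frac{(p_z^+-p_z^-)^2}{\bar p_z}.
\label{eq:incr}
\end{equation}

\emph{Few answers.} If $m\le4$, use binary examples with $p_y=1/2\pm\delta$. They have $\Delta\ge\delta$, and \eqref{eq:incr} is at most $8\delta^2$. Summing up to $\tau$ proves \eqref{eq:goal}.

\emph{Many answers.} If $m\ge5$, put
\[
M=\min\{m-1,\lfloor(8\delta)^{-2}\rfloor\}\ge4,\qquad
\eta=8\delta\sqrt M\le1,\qquad
M'=M+1+3\eta\le2M .
\]
Use the answers $y,1,\dots,M$. For $a\le M$, let $p^{(a)}$ give mass $(1+\eta)/M'$ to $y$, mass $(1+2\eta)/M'$ to $a$, and mass $1/M'$ to each remaining answer. The population $\pi_r^-$ picks $p^{(a)}$ with $a$ uniform. The population $\pi_r^+$ is the single example $M^{-1}\sum_ap^{(a)}$, in which every wrong answer has mass at most $(1+\eta/2)/M'$. So $y$ is most likely exactly when $\zeta=+1$, and all margins are at least $\eta/(8\sqrt M)=\delta$.

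Let $\omega_t$ be the posterior distribution of $a$ given the first $t$ calls and $\zeta=-1$. Write $\|\cdot\|$ for the Euclidean norm, and put $\kappa=\eta^2/M'\le64\delta^2$. The predictive laws agree at $y$, give each wrong answer mass at least $1/M'$, and satisfy $p_a^--p_a^+=2\eta(\omega_{t,a}-1/M)/M'$. Hence \eqref{eq:incr} is at most $\kappa\|\omega_t\|^2$. Let $\rho$ be the first time at which $\|\omega_t\|^2>1/\log M$. Then
\begin{equation}
\E\mu_{\tau\wedge\rho}^2\le\kappa\,\E\tau/\log M .
\label{eq:before}
\end{equation}

We now show that reaching $\rho$ is expensive. Write $\PP^-$ and $\E^-$ for conditioning on $\zeta=-1$. Bayes' rule gives
\[
\E^-\bigl[\|\omega_{t+1}\|^2\mid\text{past}\bigr]
=\sum_a\omega_{t,a}^2\Bigl(1+\sum_z\frac{(p_z^{(a)}-p_z^-)^2}{p_z^-}\Bigr)
\le(1+8\kappa)\|\omega_t\|^2 .
\]
The process $\Psi_t=\log(M\|\omega_t\|^2)$ is nonnegative and starts at zero. By Jensen's inequality, $\Psi_t-8\kappa t$ is a $\PP^-$-supermartingale. Also $\Psi_\rho\ge\log(M/\log M)\ge\frac12\log M$. Optional stopping at $\tau\wedge\rho$ yields
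\[
\PP^-(\rho\le\tau)\le\frac{16\kappa\,\E^-\tau}{\log M}\le\frac{32\kappa\,\E\tau}{\log M}.
\]
Since $1-\mu_t^2\le2(1-\mu_t)=4\PP(\zeta=-1\mid\text{first $t$ calls})$, we obtain
\[
\E\mu_\tau^2-\E\mu_{\tau\wedge\rho}^2
\le\E\bigl[(1-\mu_\rho^2)\1\{\rho\le\tau\}\bigr]\le2\PP^-(\rho\le\tau).
\]
With \eqref{eq:before}, this gives $\E\mu_\tau^2\le65\kappa\,\E\tau/\log M$. Finally $\log M\ge c\log(e(m\wedge\delta^{-2}))$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The upper bounds follow from Theorem~\ref{thm:upper}, together with Proposition~\ref{prop:basic}(iii) in the case of \eqref{eq:riskD}.

For the lower bounds, take $X=h_m(D)$ when proving \eqref{eq:riskD}. For a small universal $\epsilon\le1/4$, put
\[
r=\lfloor X\wedge K\wedge B\rfloor,
\qquad s(r)=\epsilon\bigl(N^{-1/2}+\sqrt{r/B}\bigr)\le\tfrac12 .
\]
The population $\pi_0$ draws $r$, then a fair sign $\zeta$, and then an example from $\pi_r^\zeta$. The population $\pi_1$ does the same with $\E[\zeta\mid r]=s(r)$. By Lemma~\ref{lem:pairs}(i), both lie in the class concerned. By Lemma~\ref{lem:pairs}(ii),
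\begin{equation}
g:=V_K(\pi_1)-V_K(\pi_0)\ge\tfrac14\E s(r)\ge\tfrac{\epsilon}{8}\,\varepsilon(X).
\label{eq:gap}
\end{equation}

Fix a procedure. Append to its transcript its random seed and the values $r_1,\dots,r_N$ of the examples, and call the resulting laws $P_0$ and $P_1$. Let $\tau_i$ be the number of calls on example $i$. Let $\mu^{(i)}$ be the martingale of Lemma~\ref{lem:pairs} for that example, evaluated after $\tau_i$ calls.

Given the seed, the choices of the procedure are functions of earlier responses. The probability of a transcript is therefore the product, over examples, of the marginal probabilities of their observed responses. This gives
\[
\frac{dP_1}{dP_0}=\prod_{i=1}^N\bigl(1+s(r_i)\mu^{(i)}\bigr).
\]
Condition on $r_i$, the seed, and the infinite response sequences of all other examples. Then $\tau_i\le B$ is a stopping time for the responses of example $i$. Optional stopping and Lemma~\ref{lem:pairs}(iii) give
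\[
\E_0[\mu^{(i)}\mid r_i]=0,
\qquad
\E_0[(\mu^{(i)})^2\mid r_i]\le\min\{1,\;C\,\E_0[\tau_i\mid r_i]/r_i\}.
\]
Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
\[
\mathrm{KL}(P_0\,\|\,P_1)\le\sum_i\E_0\bigl[s(r_i)^2(\mu^{(i)})^2\bigr]
\le2\epsilon^2\Bigl(1+\frac CB\sum_i\E_0\tau_i\Bigr)\le2\epsilon^2(1+C).
\]
For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/4$. The expected absolute errors of any estimate of $V_K$ under $P_0$ and $P_1$ then sum to at least $3g/4$. An interval with coverage $3/4$ contains both values of $V_K$ with $P_0$-probability at least $1/4$, so its expected length is at least $g/4$. By \eqref{eq:gap}, this proves the lower bounds in \eqref{eq:riskH} and \eqref{eq:riskD}.

For \eqref{eq:fixed}, use instead
\[
r=\lfloor X\wedge K\wedge\sqrt B\rfloor,
\qquad s(r)=\frac{\epsilon\,r}{\sqrt{B\,\E r}}\le\epsilon .
\]
All examples have the same correct answer, so an allocation fixed in advance is independent of the $r_i$. The divergence is then at most $CB\,\E[s(r)^2/r]=C\epsilon^2$, while $g\ge\frac\epsilon4\sqrt{\E r/B}$. The same testing argument completes the proof. \qed

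\subsection{Proof of Corollary~\ref{cor:two}}
\label{app:cor}

If $\Delta>0$, then $H<\infty$ by Proposition~\ref{prop:basic}. Dominated convergence gives $\E[1\wedge\sqrt{H/B}]\to0$, which proves (i). Part (ii) follows from \eqref{eq:riskH}, \eqref{eq:fixed} and monotone convergence.

For (iii), apply \eqref{eq:riskD} with $\PP(D\le u)=1\wedge Lu^\beta$, and define $u_B$ by $h_m(u_B)=B$. The risk has order
\[
B^{-1/2}+u_B^\beta+B^{-1/2}\int_{u_B}^1u^{\beta-1}\sqrt{h_m(u)}\,du .
\]
For fixed $m$, we have $h_m(u)\asymp u^{-2}$ and $u_B\asymp B^{-1/2}$. For $m=\infty$, we have $h_m(u)=u^{-2}\log(e/u^2)$ and $u_B\asymp\sqrt{(\log B)/B}$. Evaluating the integral in each case gives the table. \qed

\end{document}
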